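# Learning to Compress in Any Dimension: the Minimax Rate under Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate–distortion theory gives the best trade-off between code length and error for a known source. When the source is only seen through $n$ examples, the known distribution-free guarantees decay like $n^{-1/2}$. We study how well one can learn the distribution from which an optimal codebook is drawn. The cost is the rate plus $\lambda$ times the squared error, and the source is any distribution on the unit ball of a Hilbert space. Our main result is that, in infinite dimension and for every non-integer $2\lambda>1$, the minimax excess cost is of exact order $(\log n)^{\lfloor 2\lambda\rfloor-1}/n$. Empirical risk minimization attains this bound in every dimension, with no margin condition. The proof shows that the critical points of a Gaussian mixture form a set whose dimension is controlled by the bandwidth alone. We derive consequences for learned block codes, misspecified Gaussian mixtures and estimation of the Shannon limit.

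**Keywords:** lossy compression, rate–distortion theory, fast rates, minimax rates, Gaussian mixtures, mean shift.

## 1 Introduction

Images, speech and embeddings are stored in lossy form, by codes that are increasingly fitted to data (Ballé et al., 2021). The usual training objective is the code length plus a multiple $\lambda$ of the reconstruction error. For a known source, rate–distortion theory gives the infimum of this objective over all codes (Berger, 1971). We call it the *Shannon limit*. A learner sees only $n$ examples, and we ask how close to this limit it can get.

Three statistical problems should be distinguished. *Quantizer design* seeks a code that handles one example at a time, and compares it with the best such code (Linder et al., 1994; Linder, 2002). That benchmark generally lies above the Shannon limit. *Rate–distortion estimation* seeks the value of the limit, without producing a code (Harrison and Kontoyiannis, 2008). *Learning the reproduction distribution* seeks the law from which codewords must be drawn to reach the limit. This is the object computed from data by the Blahut–Arimoto algorithm and its neural and particle successors (Lei et al., 2022; Yang et al., 2023); see Wu et al. (2026) for a survey.

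For the first two problems, the distribution-free guarantees are of order $n^{-1/2}$, up to logarithms. For the third, the minimax rate was not known, to our knowledge. Routine arguments give either $n^{-1/2}$ in any dimension, through a Rademacher average, or $(\log n)^{d+1}/n$ in dimension $d$, through the entropy of Gaussian mixtures. The second bound is vacuous once $d$ exceeds $\log n$. This leaves open whether fast rates exist in high dimension.

## 2 Approach and Contributions

We determine the minimax rate under squared error. For sources in the unit ball of an infinite-dimensional Hilbert space and every non-integer $2\lambda>1$, it is
$$
\frac{(\log n)^{\lfloor 2\lambda\rfloor-1}}{n},
$$
up to factors depending only on $\lambda$. In dimension $d$, the exponent becomes $\min\{d,\lfloor2\lambda\rfloor\}-1$, and our bounds match up to a power of $\log\log n$.

The cost of a reproduction distribution is a free energy. Riou et al. (2023) showed that a free energy, viewed as a loss for its reference measure, satisfies Bernstein's condition. This gives fast rates over small classes, but the class of all distributions on a Hilbert ball is too large. We therefore keep a first-order term that Bernstein's condition discards. It forces the codewords of any good solution to be approximate critical points of one Gaussian mixture.

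We then show that these points form a thin set. At any point, at most $2\lambda$ directions can have local variance $1/(2\lambda)$ or more. This confines the critical points to a few analytic patches of dimension $\lfloor2\lambda\rfloor$. A topological argument shows that they cannot fill a patch, which removes one more dimension.

**Overview of the paper:**

- Section 3 defines the problem and recalls how a distribution is turned into a code.
- Section 4 states the geometric result and the matching upper and lower bounds.
- Section 5 gives three applications. In particular, for $2\lambda>2$ the same rate is minimax among *all* learned codes of block length $n$.
- Section 6 compares these results with earlier work.

## 3 Problem Definition and Notations

Let $\mathcal H$ be a real separable Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, with closed unit ball $B$. A *source* is a distribution $P$ on $B$. Logarithms are natural. For a distribution $Q$ on $\mathcal H$, let
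$$
K(x,y)=e^{-\lambda\|x-y\|^2},\qquad Z_Q(x)=\int K(x,y)\,Q(dy),\qquad J_P(Q)=-\mathbb E_{X\sim P}\log Z_Q(X).
$$
By the Donsker–Varadhan formula,
$$
J_P^*:=\inf_QJ_P(Q)=\inf_{P_{Y|X}}\big\{I(X;Y)+\lambda\,\mathbb E\|X-Y\|^2\big\},
$$
which is the Shannon limit. Projecting $Q$ onto $B$ never increases $J_P(Q)$.

The learner observes $X_1,\dots,X_n$ drawn independently from $P$ and outputs a distribution $\hat Q$. The minimax excess cost is
$$
\mathcal E_n=\inf_{\hat Q}\ \sup_P\ \big\{\mathbb E J_P(\hat Q)-J_P^*\big\}.
$$

### 3.1 Parameters and learning rule

We assume $\lambda>1/2$, since below this value the optimal $Q$ is the Dirac mass at the mean. Set
$$
\beta=2\lambda,\qquad \kappa=\min\{d,\lfloor\beta\rfloor\},\qquad \theta=\frac{\beta}{\lfloor\beta\rfloor+1},\qquad \Gamma=\frac{\beta}{1-\theta},\qquad \Lambda=e^{4\lambda}.
$$
Thus $\kappa\ge1$, $1/2\le\theta<1$ and $\Gamma\ge2$. The positive constants $c,C$ are universal, while $c_\lambda,C_\lambda,n_\lambda$ depend only on $\lambda$. They may change from line to line, and none depends on $d$.

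Write $J_n$ and $J_n^*$ for $J_P$ and $J_P^*$ when $P$ is the empirical distribution. Our upper bounds hold for any measurable choice of $\hat Q$ on $B$ such that
$$
J_n(\hat Q)\le J_n^*+1/n. \tag{1}
$$

### 3.2 From distributions to codes

A *code of block length* $T$ consists of countably many codewords $y^a\in\mathcal H^T$, lengths $l_a$ with $\sum_ae^{-l_a}\le1$, and an encoder that maps $x\in B^T$ to an index $a(x)$. Its cost is
$$
\frac1T\,\mathbb E_{X\sim P^{\otimes T}}\Big[l_{a(X)}+\lambda\sum_{i=1}^T\|X_i-y_i^{a(X)}\|^2\Big].
$$
By Shannon's converse, this is at least $J_P^*$. The next statement is a standard random coding bound (see, e.g., Kontoyiannis and Zhang, 2002). Appendix B proves the form we use.

**Proposition 1.** *From any $Q$ on $B$, and without knowing $P$, one can draw a binary prefix code of block length $T$ whose expected cost is at most $J_P(Q)+T^{-1}\log\big(2(1+4\lambda T)^2\big)$.*

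## 4 Main Results

### 4.1 Bernstein's condition with a first-order term

The Gaussian kernel has the feature map
$$
\Phi(y)=e^{-\lambda\langle y,y\rangle}\bigoplus_{j\ge0}\sqrt{\beta^j/j!}\;y^{\otimes j}\ \in\ \mathcal F:=\bigoplus_{j\ge0}\mathcal H^{\otimes j}.
$$
It satisfies $\langle\Phi(x),\Phi(y)\rangle=K(x,y)$, so $\|\Phi(y)\|=1$ and $\Phi$ is $\sqrt\beta$-Lipschitz.

Let $\mathcal C$ be the closed convex hull of $\Phi(B)$. For $z\in\mathcal C$ and $x\in B$, write $z(x)=\langle z,\Phi(x)\rangle\in[1/\Lambda,1]$ and $J_P(z)=-\mathbb E\log z(X)$. A distribution $Q$ on $B$ corresponds to $z=\int\Phi\,dQ$, and such points are dense in $\mathcal C$. Since $J_P$ is convex and continuous and $\mathcal C$ is weakly compact, some $z^*\in\mathcal C$ satisfies $J_P(z^*)=J_P^*$. Define
$$
f_z(x)=\frac{z(x)}{z^*(x)}-1,\qquad s(z)=-\mathbb Ef_z(X).
$$
The function $s$ is affine and continuous, with $s(z^*)=0$.

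For a distribution $\nu$ on $B$, define the tilted laws and the *mean-shift map* by
$$
\nu_y(dx)\propto e^{\beta\langle x,y\rangle}\nu(dx),\qquad m(y)=\int x\,\nu_y(dx).
$$

**Lemma 2.** *For every $z\in\mathcal C$, we have $s(z)\ge0$ and*
$$
J_P(z)-J_P^*\ \ge\ s(z)+\frac1{2\Lambda}\mathbb Ef_z(X)^2. \tag{2}
$$
*If $m$ is the mean-shift map of $\nu(dx)\propto e^{-\lambda\|x\|^2}P(dx)/z^*(x)$, then*
$$
\|y-m(y)\|^2\le5\,s(\Phi(y))\qquad\text{for all }y\in B. \tag{3}
$$

*Proof.* The derivative of $J_P$ at $z^*$ in the direction $z-z^*$ is $s(z)$, so $s(z)\ge0$. For $-1<f\le\Lambda-1$,
$$
f-\log(1+f)=\int_0^f\frac{t\,dt}{1+t}\ge\frac{f^2}{2\Lambda}.
$$
Taking $f=f_z(X)$ and expectations gives (2).

Let $\phi(y)=\mathbb E[K(X,y)/z^*(X)]=1-s(\Phi(y))$, which is at most $1$ on $B$. The law $\nu_y$ is proportional to $K(x,y)P(dx)/z^*(x)$. By Jensen's inequality,
$$
\frac{\phi(m(y))}{\phi(y)}=\int e^{\lambda\|x-y\|^2-\lambda\|x-m(y)\|^2}\nu_y(dx)\ge e^{\lambda\|y-m(y)\|^2}.
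$$
Since $m(y)\in B$, we get $s(\Phi(y))\ge1-e^{-\lambda\|y-m(y)\|^2}$. Finally, $1-e^{-\lambda a}\ge a(1-e^{-2})/4\ge a/5$ for $a\in[0,4]$. ∎

The second term in (2) is Bernstein's condition. The first term, through (3), penalizes codewords that are moved by $m$.

### 4.2 Geometry of the approximate fixed points

The next result is the core of the paper. It holds with either of two choices of parameters:
$$
\text{(a)}\quad q=\kappa,\ \ A=\Gamma^{C\beta};\qquad\qquad\text{(b)}\quad q=\kappa-1,\ \ A=C_\lambda\ge1. \tag{4}
$$

**Theorem 3.** *For every distribution $\nu$ on $B$ and every $\epsilon\in(0,1)$, there is a linear subspace $V\subset\mathcal F$ of dimension at most $A\log^q(e/\epsilon)$ such that*
$$
\operatorname{dist}(\Phi(y),V)\le A\,\|y-m(y)\|+\epsilon\qquad\text{for all }y\in B.
$$

The proof is in Appendix C. Choice (a) has an explicit constant. Choice (b) has the optimal exponent, and its constant comes from a compactness argument.

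### 4.3 The minimax rate

Lemma 2 and Theorem 3 reduce the problem to one with about $(\log n)^q$ parameters. This gives the following bound, proved in Appendix D.

**Theorem 4.** *Let $\hat Q$ satisfy (1), and take either choice in (4), with larger constants. For every source $P$, $n\ge2$ and $t>0$, with probability at least $1-e^{-t}$,*
$$
J_P(\hat Q)-J_P^*\le A\,\frac{(\log n)^q+t}{n}\qquad\text{and}\qquad 0\le J_n(z^*)-J_n^*\le A\,\frac{(\log n)^q+t}{n}.
$$

The lower bounds are proved in Appendix E.

**Theorem 5.** *Let $k$ be an integer with $1\le k\le d$ and $k<2\lambda$. For $n\ge n_\lambda$,*
$$
\mathcal E_n\ge\frac{c_\lambda}{n}\times\begin{cases}(\log n)^{k-1}&\text{if }d=\infty,\\[2pt] (\log n/\log\log n)^{k-1}&\text{if }d<\infty.\end{cases}
$$
*If $d=\infty$, then also $\mathcal E_n\ge\lambda/4-\log(3n)$ for every $n\ge1$.*

Integrating the tail in Theorem 4 and taking $k=\kappa$ in Theorem 5 gives our main conclusion.

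**Corollary 6.** *If $d=\infty$ and $2\lambda>1$ is not an integer, then for $n\ge n_\lambda$,*
$$
c_\lambda\,\frac{(\log n)^{\lfloor2\lambda\rfloor-1}}{n}\ \le\ \mathcal E_n\ \le\ C_\lambda\,\frac{(\log n)^{\lfloor2\lambda\rfloor-1}}{n}.
$$

The last part of Theorem 5 shows that an exponential dependence on $\lambda$ is unavoidable: constant accuracy already requires $n\ge ce^{\lambda/4}$.

**Remark (computation).** For fixed $\lambda$ and finite $d$, a solution of (1) can be found with a number of arithmetic operations polynomial in $n$ and $d$. The Frank–Wolfe method on $\mathcal C$ needs $C_\lambda n$ steps (Jaggi, 2013). Each step maximizes $\phi(y)=n^{-1}\sum_iK(X_i,y)/z(X_i)$ over $B$, to accuracy $c_\lambda/n$. The Hessian of $\log\phi$ is $\beta(\beta\Sigma_y-I)$, where $\Sigma_y$ is a covariance of the sample with weights at most $\Lambda^2/n$. Hence $\log\phi$ is concave in the directions orthogonal to the $\lceil\beta\Lambda^2\rceil$ leading eigenvectors of the empirical second moment. A grid over those coordinates and concave maximization over the others complete the step.

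Two small gaps remain. When $2\lambda$ is an integer not exceeding $d$, the exponents in Theorems 4 and 5 differ by one. In finite dimension, the bounds differ by a power of $\log\log n$.

**Open Question 1.** *What is the exact order of $\mathcal E_n$ in these two cases?*

### 4.4 A toy example: sources on a sphere

This example explains the exponent. Let $\phi$ be the uniform law on the unit sphere of $\mathbb R^k$, smoothed by $K$. That law has covariance $I/k$, so the origin is a local minimum of $\phi$ as soon as $2\lambda>k$. The maximizers of $\phi$ then contain a whole sphere.

Every distribution on this inner sphere is optimal for some source, namely its own smoothed version on the outer sphere. The learner must therefore estimate an analytic density in $k-1$ variables. About $(\log n)^{k-1}$ coefficients of such a density can exceed the noise level, up to $\log\log n$ factors. Theorem 3 says that no source has a thicker set of optimal codewords.

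## 5 Applications of Theorem 4

### 5.1 Learning block codes

A learner need not draw its codebook from a product distribution. Let $\mathcal G_{n,T}$ be the minimax expected gap between the cost of a code and $J_P^*$, over all rules that turn $n$ examples into a code of block length $T$.

**Proposition 7.** *In every dimension, for $n,T\ge2$,*
$$
\mathcal G_{n,T}\le C_\lambda\Big(\frac{(\log n)^{\kappa-1}}n+\frac{\log T}T\Big).
$$
*If $d=\infty$ and $2\lambda$ is not an integer, then $\mathcal G_{n,T}\ge c_\lambda\log^{\kappa-1}(n+T)/(n+T)$ for $n\ge n_\lambda$. If in addition $2\lambda>2$, then $\mathcal G_{n,n}$ is of exact order $(\log n)^{\lfloor2\lambda\rfloor-1}/n$.*

The upper bound combines Proposition 1 with Theorem 4. The lower bound is proved in Appendix E.4.

### 5.2 Learning misspecified Gaussian mixtures

Let $p_Q$ be the density of $Q*\mathcal N(0,\sigma^2I_d)$ on $\mathbb R^d$.

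**Proposition 8.** *Suppose that $\|X\|\le R$ almost surely, with $R>\sigma$, and set $\lambda=R^2/(2\sigma^2)$. Let $\hat Q$ maximize the likelihood over all mixing distributions. Then, for $n\ge2$,*
$$
\sup_Q\ \mathbb E\log\frac{p_Q(X)}{p_{\hat Q}(X)}\le C_\lambda\,\frac{(\log n)^{\min\{d,\lfloor R^2/\sigma^2\rfloor\}-1}}{n}.
$$

*Proof.* After division of the data by $R$, the functions $\log p_Q$ and $\log Z_Q$ differ by a constant. The maximizer is supported on the ball, since projection would otherwise increase the likelihood. Theorem 4 applies. ∎

### 5.3 Estimating the Shannon limit

**Proposition 9.** *For every source and $n\ge2$, we have $0\le J_P^*-\mathbb EJ_n^*\le C_\lambda(\log n)^{\kappa-1}/n$. Moreover, $\sqrt n\,(J_n^*-J_P^*)$ converges in law to $\mathcal N\big(0,\operatorname{Var}\log z^*(X)\big)$.*

*Proof.* The variable $J_n(z^*)$ is an average of $n$ bounded i.i.d. variables with mean $J_P^*$. Both claims follow from the second inequality of Theorem 4 and the central limit theorem. ∎

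No uniqueness of the optimal reproduction distribution is needed.

## 6 Discussion

We first review the statistical theory of lossy compression, then turn to the closest results.

**Guarantees for learned lossy codes.** Linder et al. (1994) gave rates for empirically designed quantizers, and Bartlett et al. (1998) proved that $n^{-1/2}$ is the minimax order. Biau et al. (2008) obtained this rate in Hilbert spaces; see Cao and Qi (2026) for recent sharp bounds. Linder (2002) proved the rate $\sqrt{\log n/n}$ for variable-rate quantizers under a Lagrangian cost like ours. Faster rates are known under conditions on the source (Antos et al., 2005; Levrard, 2015). These works compete with the best quantizer, whereas we compete with the Shannon limit using long blocks. Our fast rate therefore does not contradict their lower bounds.

**Comparison to Yang et al. (2023).** Harrison and Kontoyiannis (2008) and Lei et al. (2022) proved consistency of rate–distortion estimators. The closest finite-sample result is due to Yang et al. (2023), who study the same objective. For sub-Gaussian sources in $\mathbb R^d$, they bound the error on its optimal value by $n^{-1/2}$ times a constant that grows exponentially with $d$. For bounded sources, we remove the dependence on $d$ and determine the much faster rate of the excess cost. Rigollet and Stromme (2025) obtained dimension-free fast rates for entropic optimal transport. There both marginals are prescribed, while here one of them is optimized over all distributions.

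**Comparison to Saha and Guntuboyina (2020) and Polyanskiy and Wu (2020).** For well-specified Gaussian mixtures with compactly supported mixing distribution, Saha and Guntuboyina (2020) proved a squared Hellinger rate $(\log n)^{d+1}/n$. Proposition 8 concerns bounded data, for which the exponent stops growing with $d$. In dimension one, Polyanskiy and Wu (2020) bounded the number of atoms of the maximum likelihood estimator by counting zeros of an analytic function. In higher dimension the critical set can be infinite, and Theorem 3 controls its dimension instead.

**Comparison to Riou et al. (2023), and other ingredients.** Inequality (2) refines the Bernstein condition of Riou et al. (2023) by retaining $s(z)$. The inequality $s\ge0$ is the classical optimality condition of rate–distortion theory (Berger, 1971). The comparison of the local covariance with $1/(2\lambda)$ goes back to deterministic annealing (Rose et al., 1990). Lemma 11 below is a Lyapunov–Schmidt reduction. Lemma 12 adapts the volume-contraction argument behind higher-dimensional Bendixson criteria (Smith, 1986; Li and Muldowney, 1993).

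## 7 Conclusion and open problems

Under squared error, the optimal reproduction distribution of a bounded source can be learned at a nearly parametric rate in any dimension. The exponent of the logarithm increases by one each time $2\lambda$ crosses an integer. Besides Open Question 1, it would be useful to make the constant of the sharp bound explicit, and to treat unbounded sources and other distortions.

## Appendix A. Some Useful Facts

**(F1) Donsker–Varadhan.** For bounded $g$, $\log\int e^g\,d\nu=\sup_\mu\{\int g\,d\mu-\mathrm{KL}(\mu\|\nu)\}$.

**(F2) Sudakov's inequality** (Boucheron et al., 2013). If $v_1,\dots,v_M$ are $a$-separated and $G$ is a standard Gaussian vector in their span, then $\mathbb E\max_i\langle G,v_i\rangle\ge ca\sqrt{\log M}$.

**(F3) Rademacher averages** (Bartlett et al., 2005). Let $\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}n^{-1}\sum_i\varepsilon_ig(X_i)$, with independent signs $\varepsilon_i$. If $|g|\le a$ and $\mathbb Eg^2\le v$ on a separable class $\mathcal G$, then with probability at least $1-e^{-t}$,
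$$
\sup_{g\in\mathcal G}\Big\{\mathbb Eg-\frac1n\sum_ig(X_i)\Big\}\le C\Big(\mathfrak R(\mathcal G)+\sqrt{vt/n}+at/n\Big).
$$
Composing with an $L$-Lipschitz function multiplies $\mathfrak R$ by at most $L$. A centered ball of radius $r$ in an $N$-dimensional subspace of $L^2(P)$ has $\mathfrak R\le r\sqrt{N/n}$.

**(F4) Degree modulo 2** (Milnor, 1965). Let $M$ be a compact smooth $\kappa$-manifold without boundary, with $\kappa\ge1$. If a smooth map $M\to\mathbb S^\kappa$ has a regular value with exactly one preimage, it is not smoothly homotopic to a constant.

**(F5) Spherical harmonics** (Dai and Xu, 2013; Schoenberg, 1942). Give $\mathbb S^{k-1}$, $k\ge2$, its uniform probability. Let $N_j$ be the dimension of the harmonics of degree $j$. Then
$$
\binom{L+k-1}{k-1}\le\sum_{j=0}^LN_j\le(L+1)^k.
$$
An orthonormal basis of degree $j$ satisfies $\sum_lY_{j,l}(\omega)Y_{j,l}(\omega')=N_jG_j(\langle\omega,\omega'\rangle)$. Here $G_j$ is a polynomial of degree $j$ with $|G_j|\le G_j(1)=1$ on $[-1,1]$. By Chebyshev's theorem, its leading coefficient satisfies $0<\ell_j\le2^j$. Each product $G_iG_j$ is a nonnegative combination of the $G_l$. The kernel $\sum_jg_jG_j(\langle\omega,\omega'\rangle)$ acts on harmonics of degree $j$ as multiplication by $g_j/N_j$.

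## Appendix B. Proof of Proposition 1

Draw $Y^1,Y^2,\dots$ independently from $Q^{\otimes T}$. Given $x\in B^T$, let $W_a=\prod_iK(x_i,Y_i^a)\in[\Lambda^{-T},1]$. The encoder minimizes $\log a-\log W_a$. An index $a>\Lambda^T$ is worse than $a=1$, so it is never used.

Put $H=1+4\lambda T$, so that $\sum_{a\le\Lambda^T}1/a\le H$. By Kraft's inequality, there is a binary prefix code on these indices with lengths $l_a\le\log(2aH)$ nats.

Let $S=\max_{0<t\le1}t\,\mathbb P(W_1\ge t)$, attained at $t_0$. Then
$$
\prod_iZ_Q(x_i)=\mathbb EW_1=\Lambda^{-T}+\int_{\Lambda^{-T}}^1\mathbb P(W_1\ge t)\,dt\le SH.
$$
The first index with $W_a\ge t_0$ has mean $1/\mathbb P(W_1\ge t_0)$. By Jensen's inequality,
$$
\mathbb E\min_a\{\log a-\log W_a\}\le-\log S\le-\sum_i\log Z_Q(x_i)+\log H.
$$
Adding $\log(2H)$, averaging over $x$ and dividing by $T$ concludes the proof. ∎

## Appendix C. Proof of Theorem 3

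For $y\in\mathcal H$, we have $Dm(y)=\beta\operatorname{Cov}(\nu_y)$. Hence
$$
Dm(y)\succeq0\qquad\text{and}\qquad\operatorname{tr}Dm(y)\le\beta. \tag{5}
$$
In particular, $m$ is $\beta$-Lipschitz. Let $S_\delta=\{y\in B:\|y-m(y)\|\le\delta\}$. Since $m$ takes values in $B$, the set $S_0$ contains all its fixed points.

### C.1 Covering the approximate fixed points

**Lemma 10.** *For $0<\delta\le1/16$, the set $S_\delta$ is covered by at most $\delta^{-C\beta}$ balls of radius $16\delta$ centered in $S_\delta$.*

*Proof.* Fix $y_0\in S_\delta$ and $r\ge16\delta$. Let $y_1,\dots,y_M\in S_\delta$ be $r/2$-separated and within distance $r$ of $y_0$. The points $m(y_i)$ are then $r/4$-separated, and
$$
\mathrm{KL}(\nu_{y_i}\|\nu_{y_0})+\mathrm{KL}(\nu_{y_0}\|\nu_{y_i})=\beta\langle y_i-y_0,\,m(y_i)-m(y_0)\rangle\le2\beta r^2.
$$
Let $G$ be a standard Gaussian vector in the span of the $m(y_i)$. By (F1) and Jensen's inequality, for every $t>0$,
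$$
t\,\mathbb E\max_i\langle G,m(y_i)\rangle\le2\beta r^2+\log\int\mathbb Ee^{t\langle G,x\rangle}\nu_{y_0}(dx)\le2\beta r^2+t^2/2.
$$
The expected maximum is therefore at most $2r\sqrt\beta$, and (F2) gives $M\le e^{C\beta}$.

Taking a maximal separated set, we cover the part of $S_\delta$ within distance $r$ of $y_0$ by $e^{C\beta}$ balls of radius $r/2$ centered in $S_\delta$. Starting from $r=2$, at most $\log_2(1/\delta)$ such steps bring the radius below $16\delta$. ∎

### C.2 Local charts

From now on, fix
$$
\eta=1-\theta,\qquad\rho=2^{-13}\eta/\beta^2,\qquad\delta=\eta\rho/32=2^{-18}\Gamma^{-2}.
$$
We complexify all spaces. Inner products are extended bilinearly, and norms are Hermitian.

Given $y_0\in S_\delta$, let $E$ be the span of $\kappa$ leading eigenvectors of $Dm(y_0)$. Let $\Pi$ and $\Pi^\perp$ be the projections onto $E$ and $E^\perp$. Let $U$ be the open ball of radius $\rho$ in $E_{\mathbb C}\cong\mathbb C^\kappa$.

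**Lemma 11.** *There is a holomorphic, $\frac13$-Lipschitz map $w:U\to E^\perp_{\mathbb C}$, real on real points and bounded by $\rho$, such that*
$$
\psi(u)=y_0+u+w(u)\qquad\text{and}\qquad b(u)=m(\psi(u))-\psi(u)
$$
*have the following properties.*

1. *The map $b$ is holomorphic with values in $E_{\mathbb C}$, and $\|b\|\le4$. The map $\Phi\circ\psi$ is holomorphic, and $\|\Phi\circ\psi\|\le2$.*
2. *If $y\in\mathcal H$, $\|y-y_0\|<\rho$ and $u=\Pi(y-y_0)$, then*
$$
\|y-\psi(u)\|\le\frac4{3\eta}\|y-m(y)\|,\qquad\|b(u)\|\le4\Gamma\|y-m(y)\|.
$$

*Proof.* For complex $\zeta$ with $\|\zeta\|\le1/(8\beta)$ and $x\in B$, we have $|e^{\beta\langle x,\zeta\rangle}-1|<1/7$. Hence
$$
m(y_0+\zeta)=\frac{\int xe^{\beta\langle x,\zeta\rangle}\nu_{y_0}(dx)}{\int e^{\beta\langle x,\zeta\rangle}\nu_{y_0}(dx)}
$$
is holomorphic and bounded by $2$ there. Cauchy's estimate gives $\|Dm(y_0+\zeta)\|\le32\beta$ for $\|\zeta\|\le1/(16\beta)$. By the Schwarz lemma,
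$$
\|Dm(y_0+\zeta)-Dm(y_0)\|\le2^{10}\beta^2\|\zeta\|\le\eta/4\qquad\text{for }\|\zeta\|\le2\rho.
$$
The operator $Dm(y_0)$ preserves $E$ and $E^\perp$. By (5), its norm on $E^\perp$ is at most $\theta$; if $\kappa=d$, then $E^\perp=\{0\}$.

For $u\in U$ and $v\in E^\perp_{\mathbb C}$ with $\|v\|\le\rho$, put $\Xi(u,v)=\Pi^\perp\big(m(y_0+u+v)-y_0\big)$. This map is $\eta/4$-Lipschitz in $u$ and $(1-3\eta/4)$-Lipschitz in $v$. Also,
$$
\|\Xi(u,v)\|\le\delta+\eta\rho/4+(1-3\eta/4)\rho\le\rho.
$$
So $\Xi(u,\cdot)$ has a unique fixed point $w(u)$, which is $\frac13$-Lipschitz in $u$. It is the uniform limit of the iterates started at $0$, hence holomorphic and real on real points.

The fixed point equation says that $\Pi^\perp b=0$, and $\|b\|\le2+1+2\rho\le4$. The series defining $\Phi$ is entire, with $\|\Phi(y)\|=e^{\beta\|\operatorname{Im}y\|^2}$. This proves the first part.

For the second part, let $v=\Pi^\perp(y-y_0)$. Then $v-\Xi(u,v)=\Pi^\perp(y-m(y))$, and contraction gives $\|v-w(u)\|\le\frac4{3\eta}\|y-m(y)\|$. Finally,
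$$
\|b(u)\|\le\|m(y)-y\|+(1+\beta)\|y-\psi(u)\|\le4\Gamma\|y-m(y)\|.\qquad∎
$$

### C.3 Proof under choice (a)

Cover $S_\delta$ as in Lemma 10. This takes $\Gamma^{C\beta}$ balls of radius $16\delta\le\rho/2$. Let $y$ lie in the ball centered at $y_0$, and let $u=\Pi(y-y_0)$. Since $\Phi$ is $\sqrt\beta$-Lipschitz, Lemma 11 gives
$$
\|\Phi(y)-\Phi(\psi(u))\|\le2\Gamma\|y-m(y)\|. \tag{6}
$$
By Cauchy's estimate, the Taylor polynomial of $\Phi\circ\psi$ of degree less than $L$ has error at most $4\cdot2^{-L}$ on $\|u\|\le\rho/2$. It has at most $L^\kappa$ coefficients, all in $\mathcal F$.

Take $L=\lceil\log_2(4/\epsilon)\rceil$, and let $V$ be the span of these coefficients over all the balls. This proves the claim for $y\in S_\delta$. For $y\in B\setminus S_\delta$, we have $\operatorname{dist}(\Phi(y),V)\le1\le\|y-m(y)\|/\delta$. ∎

### C.4 The fixed points cannot fill a chart

**Lemma 12.** *For every $\nu$, the set $S_0$ has zero $\kappa$-dimensional Hausdorff measure.*

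*Proof.* The set $S_0$ is closed, and totally bounded by Lemma 10, hence compact. Let $M$ be the set of points of $S_0$ all of whose neighborhoods meet $S_0$ in positive measure. It is compact, and it suffices to show that it is empty. Suppose that it is not.

*Step 1: $M$ is a manifold.* Take the chart at a point $y_0\in M$. By Lemma 11, $\psi(0)=y_0$, and every fixed point at distance less than $\rho$ from $y_0$ equals $\psi(u)$ for a real zero $u$ of $b$. Since $\psi$ is Lipschitz, these zeros have positive Lebesgue measure. Since $b$ is analytic, $b\equiv0$.

Thus, at distance less than $\rho$ from $y_0$, the set $S_0$ coincides with the real graph of $w$. Every point of this graph belongs to $M$. Hence $M$ is a compact smooth $\kappa$-manifold without boundary.

*Step 2: a map of odd degree.* Fix $y_0\in M$ and $p\in\mathbb S^\kappa\subset\mathbb R^{\kappa+1}$. Let $g:E\to\mathbb S^\kappa$ be a smooth map that equals $p$ for $\|u\|\ge\rho/4$ and sends $\{\|u\|<\rho/4\}$ diffeomorphically onto $\mathbb S^\kappa\setminus\{p\}$. Let $\chi$ be a smooth radial cutoff around $y_0$, equal to $1$ within distance $\rho/2$ and to $0$ beyond $3\rho/4$. Define
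$$
f(y)=p+\chi(y)\big(g(\Pi(y-y_0))-p\big).
$$
This is a smooth Lipschitz map from $\mathcal H$ to $\mathbb R^{\kappa+1}$. On $M$, it equals $g(u)$ at the points $\psi(u)$ with $\|u\|<\rho/4$, and $p$ elsewhere. By (F4), the map $f|_M:M\to\mathbb S^\kappa$ is not smoothly homotopic to a constant.

*Step 3: contraction of volumes.* By (5) and the AM–GM inequality, $Dm(y)$ multiplies $(\kappa+1)$-dimensional volumes by at most $\theta^{\kappa+1}\le\theta$. If $\kappa=d$, these volumes are zero. With $m^j$ denoting the $j$-th iterate of $m$, consider
$$
H_j:M\times[0,1]\to\mathbb R^{\kappa+1},\qquad H_j(y,t)=f\big(m^j(ty)\big).
$$
The map $H_j(\cdot,0)$ is constant, and $H_j(\cdot,1)=f|_M$ because $m$ fixes $M$. The Jacobian of $H_j$ is $O(\theta^j)$ uniformly, so the Lebesgue measure of its image tends to zero.

For large $j$, the image therefore misses a point of the open unit ball. Composing $H_j$ with the radial projection from that point onto $\mathbb S^\kappa$ gives a smooth homotopy from a constant to $f|_M$. This contradicts Step 2. ∎

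### C.5 Uniformity over the source

We may fix $\mathcal H$. Indeed, if $\lfloor\beta\rfloor\le d<\infty$, we embed $\mathcal H$ in $\ell^2$ and project the resulting $V$ back onto $\mathcal F$. Only finitely many other dimensions remain.

Let $\mathcal B$ be the family of all maps $b:U\to\mathbb C^\kappa$ given by Lemma 11, as $\nu$ and $y_0$ vary, written in real orthonormal bases of $E$. By Montel's theorem, its closure $\overline{\mathcal B}$ under locally uniform convergence is compact.

**Lemma 13.** *The zero map does not belong to $\overline{\mathcal B}$.*

*Proof.* Suppose that $b_j\to0$, with associated $\nu^j$, $m_j$ and $\psi_j$. The second moment operator of $\nu^j$ has trace at most $1$. Order an orthonormal eigenbasis so that, for each $I$, the $I$ largest eigenvalues occur among the first $2I$ vectors. This leaves room for a basis of the kernel. After an isometry, we may assume that this basis is the same for all $j$.

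Let $\Pi_I$ project onto its first $2I$ vectors. Then
$$
\int\langle x,v-\Pi_Iv\rangle^2\,\nu^j(dx)\le\|v\|^2/I\qquad\text{for all }v\in\mathcal H. \tag{7}
$$
The ball $B$ is compact and metrizable in the weak topology. Along a subsequence, $\nu^j$ converges in law for this topology to some $\nu$ on $B$, which also satisfies (7). Let $m$ be its mean-shift map.

Take $\|y\|\le2$ and $\|v\|\le1$. By (7), replacing $(y,v)$ by $(\Pi_Iy,\Pi_Iv)$ changes each of
$$
\int\langle x,v\rangle e^{\beta\langle x,y\rangle}\nu^j(dx)\qquad\text{and}\qquad\int e^{\beta\langle x,y\rangle}\nu^j(dx)
$$
by at most $C_\lambda/\sqrt I$. The second integral is at least $e^{-2\beta}$. Hence $\|m_j(y)-\Pi_Im_j(\Pi_Iy)\|\le C_\lambda/\sqrt I$ on $2B$, and the same holds for $m$.

For fixed $I$, the finite-dimensional maps $\Pi_Im_j\Pi_I$ are $\beta$-Lipschitz and converge pointwise to $\Pi_Im\Pi_I$, hence uniformly on $2B$. It follows that $m_j\to m$ uniformly on $2B$ and that $m(2B)$ is totally bounded.

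For real $u$ with $\|u\|\le\rho/2$, we have $\psi_j(u)\in2B$ and $\|\psi_j(u)-m(\psi_j(u))\|\to0$. The sequence $(\psi_j(u))_j$ is therefore relatively compact. Moreover,
$$
\|u-u'\|\le\|\psi_j(u)-\psi_j(u')\|\le2\|u-u'\|.
$$
By the Arzelà–Ascoli theorem, a subsequence converges to a bi-Lipschitz map from a ball of $\mathbb R^\kappa$ into the fixed points of $m$. This contradicts Lemma 12. ∎

### C.6 Proof under choice (b)

**Lemma 14.** *Let $b\in\overline{\mathcal B}$, let $F:U\to\mathcal F_{\mathbb C}$ be holomorphic with $\|F\|\le2$, and let $L\ge1$ be an integer. There is a subspace $V$ of dimension at most $C_\lambda L^{\kappa-1}$ such that*
$$
\operatorname{dist}(F(u),V)\le C_\lambda\big(\|b(u)\|+2^{-L}\big)\qquad\text{for }\|u\|\le\rho/2.
$$

*Proof.* The set $\overline{\mathcal B}\times\{\|u\|\le\rho/2\}$ is compact. It suffices to prove the claim on a product neighborhood of each pair $(b^0,u^0)$, with constants depending on the pair. We then take a finite subcover and add the subspaces.

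By Lemma 13, some coordinate of $b^0$, say $b^0_1$, is not identically zero. Choose affine coordinates $(t,v)\in\mathbb C\times\mathbb C^{\kappa-1}$ centered at $u^0$ so that $b_1^0(\cdot,0)$ vanishes at $0$ to a finite order $J\ge0$. Choose a small $r>0$ so that it has no other zero in $|t|\le2r$.

By continuity and Rouché's theorem, there are $r',a>0$ such that, for all $b$ near $b^0$ and $\|v\|\le r'$:

- $|b_1(t,v)|\ge a$ for $r\le|t|\le2r$;
- $b_1(\cdot,v)$ has exactly $J$ zeros in $|t|<r$, counted with multiplicity.

Let $W(\cdot,v)$ be the monic polynomial with these zeros. Its coefficients are bounded, and they are holomorphic in $v$ by the Weierstrass preparation theorem. On $|t|=2r$, we have $r^J\le|W|\le(3r)^J$. The maximum principle applied to $W/b_1$ gives $|W|\le(3r)^J|b_1|/a$ on $|t|\le2r$.

For $|t|\le r$, Cauchy's formula gives
$$
F(t,v)=\frac1{2\pi i}\oint_{|\zeta|=2r}\frac{F(\zeta,v)}{W(\zeta,v)}\,\frac{W(\zeta,v)-W(t,v)}{\zeta-t}\,d\zeta+\frac{W(t,v)}{2\pi i}\oint_{|\zeta|=2r}\frac{F(\zeta,v)\,d\zeta}{W(\zeta,v)(\zeta-t)}.
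$$
The second term has norm at most a constant times $|b_1(t,v)|$. The first has the form $\sum_{j<J}t^jF_j(v)$, where the $F_j$ are holomorphic and bounded by a constant.

On $\|v\|\le r'/2$, replace each $F_j$ by its Taylor polynomial of degree less than $L$. The error is at most a constant times $2^{-L}$, and the coefficients span a space of dimension at most $JL^{\kappa-1}$. ∎

To finish the proof of Theorem 3, repeat Section C.3, using Lemma 14 with $F=\Phi\circ\psi$ in place of the Taylor expansion. Take $L=\lceil\log_2(C_\lambda/\epsilon)\rceil$. Lemma 11 bounds $\|b(u)\|$ by $4\Gamma\|y-m(y)\|$, and (6) still holds. Taking real and imaginary parts of a basis gives a real subspace of at most twice the dimension. ∎

## Appendix D. Proof of Theorem 4

Apply Theorem 3 to the measure $\nu$ of Lemma 2, with $\epsilon^2=1/(2n)$. Let $N=A\log^q(e/\epsilon)\ge1$. By (3),
$$
\operatorname{dist}(z,V)^2\le10A^2s(z)+1/n \tag{8}
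$$
for $z\in\Phi(B)$. The left side is convex, the right side is affine, and both are continuous. So (8) holds on all of $\mathcal C$.

Fix $r\ge1/n$ and let $\mathcal C_r=\{z\in\mathcal C:J_P(z)-J_P^*\le r\}$. For $z\in\mathcal C_r$, inequality (2) gives $s(z)\le r$ and $\mathbb Ef_z^2\le2\Lambda r$. Write $z-z^*=v+w$ with $v\in V$ and $w\perp V$. Applying (8) to $z$ and to $z^*$ gives $\|w\|\le5A\sqrt r$.

Put $\Psi(x)=\Phi(x)/z^*(x)$, so that $\|\Psi\|\le\Lambda$ and $f_z=\langle v,\Psi\rangle+\langle w,\Psi\rangle$. The first summand lies in a space of dimension at most $N$. Its $L^2(P)$ norm is at most $\sqrt{2\Lambda r}+5\Lambda A\sqrt r\le6\Lambda A\sqrt r$. By (F3) for the first summand and the Cauchy–Schwarz inequality for the second,
$$
\mathfrak R\{f_z:z\in\mathcal C_r\}\le6\Lambda A\sqrt{rN/n}+5\Lambda A\sqrt{r/n}\le11\Lambda A\sqrt{rN/n}.
$$
The excess loss $g_z=-\log(1+f_z)$ is a $\Lambda$-Lipschitz function of $f_z$. It satisfies $|g_z|\le4\lambda\le\Lambda$ and $\mathbb Eg_z^2\le2\Lambda^3r$. By (F3), with probability at least $1-e^{-t}$, every $z\in\mathcal C_r$ satisfies
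$$
\big(J_P(z)-J_P^*\big)-\big(J_n(z)-J_n(z^*)\big)\le C\Big(\Lambda^2A\sqrt{\frac{rN}n}+\sqrt{\frac{\Lambda^3rt}n}+\frac{\Lambda t}n\Big).
$$
Choose $r=C'\Lambda^4(A^2N+t)/n$, with $C'$ large enough that the right side is at most $r/2$ and $r/2>1/n$. We work on this event.

If $z\notin\mathcal C_r$, the segment from $z^*$ to $z$ contains a point $z'$ with $J_P(z')-J_P^*=r$. Then $J_n(z')-J_n(z^*)\ge r/2$, and convexity gives $J_n(z)-J_n(z^*)\ge r/2>1/n$. By (1), the point corresponding to $\hat Q$ therefore lies in $\mathcal C_r$.

On $\mathcal C_r$ we have $J_n(z)\ge J_n(z^*)-r/2$, and we have just seen that this also holds outside $\mathcal C_r$. Hence $0\le J_n(z^*)-J_n^*\le r/2$. Since $\Lambda^4\le\Gamma^{12\beta}$ and $N\le A(3\log n)^q$, the radius $r$ has the stated form. ∎

## Appendix E. Proofs of Theorem 5 and Proposition 7

Integrals in $\omega$ are taken with respect to the uniform probability on $\mathbb S^{k-1}$.

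### E.1 A sphere of optimal codewords

Given weights $a_j\ge0$ with $\sum_{j\ge1}a_j=1$, embed the sphere by
$$
x(\omega)=\bigoplus_{j:\,a_j>0}\sqrt{a_j/N_j}\,\big(Y_{j,l}(\omega)\big)_l,
$$
with first block $\sqrt{a_1}\,\omega$. Then $\langle x(\omega),x(\omega')\rangle=\sum_ja_jG_j(\langle\omega,\omega'\rangle)$ and $\|x(\omega)\|=1$. We use two choices of weights.

- If $d<\infty$ or $k=1$, take $a_1=1$ and $\varepsilon=0$, so that $x(\omega)=\omega$.
- Otherwise, take $a_1=1-\varepsilon$ and $a_j=\varepsilon/j$ for $j=2,4,8,\dots$, with all other weights zero. Here $\varepsilon>0$ is fixed so that $\beta\varepsilon<1$ and $\beta a_1>k$.

Let $\phi(y)=\int K(x(\omega),y)\,d\omega$, and let $m$ be the mean-shift map of the law of $x(\omega)$. Then $\nabla\log\phi(y)=\beta(m(y)-y)$.

Write $y=(u,v)$, with $u$ in the first block and $v$ in its orthogonal complement. The map $v\mapsto\Pi^\perp m(u,v)$ has a positive semidefinite derivative of norm at most $\beta\varepsilon<1$. So $\log\phi(u,\cdot)$ is strongly concave. Its maximizer $w(u)$ is the limit of the iterates of this map started at $0$. It is continuous in $u$, with $w(0)=0$.

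Since $\phi$ vanishes at infinity, $u\mapsto\phi(u,w(u))$ attains the global maximum $\phi^*$ of $\phi$ at some $u^*$. The Hessian of $\log\phi$ in $u$ at the origin is $\beta(\beta a_1/k-1)I\succ0$, so $u^*\ne0$. Orthogonal maps of the sphere act isometrically on each block and preserve $\phi$. Therefore
$$
y_e=\big(\|u^*\|e,\ w(\|u^*\|e)\big)
$$
is a global maximizer for every $e\in\mathbb S^{k-1}$. It is a fixed point of $m$, so $y_e\in B$.

### E.2 The spectrum of the resulting kernel

Let $\tau=\beta\sqrt{a_1}\|u^*\|>0$, and assume first that $k\ge2$. For a function $h$ on $[-1,1]$, let $\mu_j(h)$ be the mean of $G_j(\langle\omega,e\rangle)$ under the density proportional to $\exp h(\langle\omega,e\rangle)$.

By (F5), along the iteration defining $y_e$, the function $\omega\mapsto\beta\langle x(\omega),y\rangle$ has the form $h^{(i)}(\langle\omega,e\rangle)$, where
$$
h^{(0)}=\tau G_1,\qquad h^{(i+1)}=\tau G_1+\beta\sum_{j\ge2}a_j\,\mu_j(h^{(i)})\,G_j.
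$$
Call $g=\sum_jg_jG_j$ *positive* if its coefficients are nonnegative and summable. By (F5), products and exponentials of positive functions are positive. By induction, all $\mu_j(h^{(i)})$ are nonnegative. The limit $h$ is therefore positive, and with $\mu_j=\mu_j(h)\in[0,1]$,
$$
h=\tau G_1+\beta\sum_{j\ge2}a_j\mu_jG_j,\qquad\exp h=Z\sum_{j\ge0}N_j\mu_jG_j, \tag{9}
$$
where the normalizing constant satisfies $Z\le\exp\beta$. Since $K(x(\cdot),y_e)/\phi^*$ integrates to one,
$$
K(x(\omega),y_e)/\phi^*=Z^{-1}\exp h(\langle\omega,e\rangle). \tag{10}
$$
This kernel has eigenvalue $\mu_j$ on the harmonics of degree $j$. We now bound $\mu_j$ from below.

For positive $g$, write $[g]_j=g_j\ell_j$. Comparing leading coefficients shows that $[gg']_{i+j}\ge[g]_i[g']_j$ for positive $g,g'$. In particular, $[\exp h]_j\ge\tau^j/j!$. Since $\mu_j=[\exp h]_j/(ZN_j\ell_j)$, we obtain
$$
\mu_j\ge c_\lambda^j/j!\qquad(j\ge1). \tag{11}
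$$

For the second choice of weights, we can do better. If $j=2^i$ with $i\ge1$, then (9) gives
$$
[h]_j=\frac{\beta a_j}{ZN_j}[\exp h]_j\ge\frac{\beta a_j}{2ZN_j}[h]_{j/2}^2\ge C_\lambda^{-i}[h]_{j/2}^2,
$$
with $C_\lambda\ge1$. Hence $2^{-i}\log[h]_{2^i}\ge\log\tau-\log C_\lambda\sum_{l\ge1}l2^{-l}$. That is, $[h]_j\ge c_\lambda^j$ whenever $j$ is a power of two.

Write an arbitrary $j$ as a sum of distinct powers of two. The expansion of $\exp h$ contains the product of the corresponding terms of $h$, and all its other terms are positive. Thus $[\exp h]_j\ge c_\lambda^j$, and
$$
\mu_j\ge c_\lambda^j\qquad(j\ge1). \tag{12}
$$

When $k=1$, the only nonconstant harmonic is $\omega$. Identity (10) holds with $h(t)=\tau t$, and $\mu_1=\tanh\tau>0$.

### E.3 Reduction to density estimation

If $k=1$, take $L=1$. Otherwise, take $L=\lfloor c_\lambda\log n\rfloor$ when $d=\infty$, and $L=\lfloor c_\lambda\log n/\log\log n\rfloor$ when $d<\infty$. Let $Y_1,\dots,Y_N$ be an orthonormal basis of the harmonics of degrees $1$ to $L$, where $Y_l$ has degree $j(l)$. By (F5), (11) and (12), for small enough $c_\lambda$ and $n\ge n_\lambda$,
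$$
c_\lambda L^{k-1}\le N\le\sqrt n\,\min_{j\le L}\mu_j.
$$
For $\xi\in\{\pm1\}^N$, put
$$
p_\xi=1+\frac1{4\sqrt n}\sum_l\xi_lY_l,\qquad q_\xi=1+\frac1{4\sqrt n}\sum_l\frac{\xi_lY_l}{\mu_{j(l)}}.
$$
Since $\sum_lY_l^2=N$, both are densities with values in $[3/4,5/4]$.

Let $P_\xi$ be the law of $x(\omega)$ for $\omega\sim p_\xi$, and $Q_\xi$ the law of $y_e$ for $e\sim q_\xi$. By (10), $Z_{Q_\xi}(x(\omega))=\phi^*p_\xi(\omega)$, so
$$
J_{P_\xi}^*\le-\log\phi^*-\int p_\xi\log p_\xi. \tag{13}
$$
For any $Q$ on $\mathcal H$, the function $\hat p=Z_Q(x(\cdot))/\phi^*$ has integral $\int\phi\,dQ/\phi^*\le1$. By (13),
$$
J_{P_\xi}(Q)-J_{P_\xi}^*\ge\int p_\xi\log(p_\xi/\hat p).
$$

Let $\xi$ be uniform, and let $\hat p\ge0$ be any estimator with $\int\hat p\le1$, based on at most $n$ draws from $p_\xi$. We claim that
$$
\mathbb E\int p_\xi\log(p_\xi/\hat p)\ge\frac N{320\,n}. \tag{14}
$$
This is Assouad's argument. Put $\tilde p=\min(\hat p,5/4)$, and let $\hat\xi_l$ be the sign of $\int\tilde pY_l$. By Bessel's inequality,
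$$
\int p_\xi\log\frac{p_\xi}{\hat p}\ge\int\big(\sqrt{p_\xi}-\sqrt{\hat p}\big)^2\ge\frac15\int(p_\xi-\tilde p)^2\ge\frac{\#\{l:\hat\xi_l\ne\xi_l\}}{80\,n}.
$$
If $\xi$ and $\xi'$ differ in one coordinate, then $\mathrm{KL}(p_\xi\|p_{\xi'})\le\int(p_\xi-p_{\xi'})^2/p_{\xi'}\le1/(3n)$. By Pinsker's inequality, the laws of the two samples are within total variation $1/2$. Each sign is therefore wrong with probability at least $1/4$. This proves (14) and the first part of Theorem 5.

### E.4 Arbitrary block codes

Use the construction above with $n+T$ in place of $n$. A code defines the positive function
$$
\hat p(\omega_1,\dots,\omega_T)=(\phi^*)^{-T}\sum_ae^{-l_a}\prod_{i=1}^TK(x(\omega_i),y_i^a),
$$
whose integral is at most $1$. The sum is at least its term with the encoded index. By (13), the gap between the cost of the code and $J_{P_\xi}^*$ is therefore at least
$$
\frac1T\int p_\xi^{\otimes T}\log\big(p_\xi^{\otimes T}/\hat p\big).
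$$
Normalizing $\hat p$ can only decrease this quantity. By the chain rule, it then becomes an average of $T$ expected divergences between $p_\xi$ and the conditional densities of $\hat p$. Each conditional density is an estimator based on at most $n+T$ draws. Inequality (14) gives the lower bound of Proposition 7.

### E.5 Dependence on $\lambda$

Let $e_1,\dots,e_D$ be orthonormal, with $D\ge\exp(\lambda/2)$. Draw a list of $2n$ of them independently and uniformly, and let $P$ be uniform on the entries of the list. Taking $Q=P$ shows that $J_P^*\le\log(2n)$.

Any $y$ is at distance less than $1/\sqrt2$ from at most one $e_i$. Hence $D^{-1}\sum_iZ_Q(e_i)\le2\exp(-\lambda/2)$ for every $Q$.

With probability at least $1/2$, a test point comes from an entry of the list that was not sampled during training. On that event, it is uniform on $\{e_1,\dots,e_D\}$ and independent of $\hat Q$. Since the loss is nonnegative, Jensen's inequality gives $\mathbb EJ_P(\hat Q)\ge\frac12(\lambda/2-\log2)$. Thus $\mathcal E_n\ge\lambda/4-\log(3n)$. ∎
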